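# On the Threshold Number and Threshold Order of a Spiking Neuron: Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

A spiking neuron can exploit the delays of its inputs as well as their weights. Schmitt measured the resulting gain for a neuron with $n$ binary inputs and rectangular pulses of unit length. He showed that its threshold number lies between $\lfloor n/2\rfloor$ and $n-1$ for $n\ge2$, and that its threshold order is $\Omega(n^{1/3})$. We give short, self-contained proofs of these bounds in the same model. For the threshold order, we feed the neuron products of at most two bits so that it computes parity. This replaces the one-in-a-box theorem of Minsky and Papert and needs no symmetrization. With overlapping pulses the same argument yields the larger bound $\lfloor\sqrt n/2\rfloor$.

## 1 Introduction

Whether a nerve cell fires depends both on the strength of the pulses it receives and on when they arrive. A threshold gate accounts only for their strength. The "spiking neuron of type A" of Maass [5] also gives each connection a delay, so that different groups of inputs can act at different times.

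Schmitt [9] asked what it costs to imitate such a neuron by units that have no notion of time. He gave two answers for a neuron with $n$ binary inputs. In the worst case, a disjunction of threshold gates needs $\Theta(n)$ gates, and a polynomial threshold gate needs degree $\Omega(n^{1/3})$. The first answer rests on a lemma about sequences of sets and a criterion of Hammer et al. [3]. The second rests on a theorem of Minsky and Papert [7]. We derive both answers from the definitions, with no loss in the constants. None of our proofs depends on a cited result.

Section 2 fixes the model and reviews earlier work. Section 3 treats the threshold number. Section 4, which contains the main simplification, treats the threshold order. Section 5 closes with remarks on the scope of the arguments.

## 2 Basic concepts and related work

We write $[A]$ for the truth value, $0$ or $1$, of a condition $A$. A *threshold gate* computes a function $[\sum_i c_ix_i\ge c]$ of $x\in\{0,1\}^n$, where $c_1,\dots,c_n,c$ are real numbers.

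A *spiking neuron* has weights $w_1,\dots,w_n\in\mathbb R$, delays $d_1,\dots,d_n\ge0$ and a threshold $\theta\in\mathbb R$. If $x_i=1$, input $i$ contributes a pulse of height $w_i$ during the interval $[d_i,d_i+1)$. The *potential* at time $t\in\mathbb R$ is therefore

$$P_x(t)=\sum_{i\,:\,d_i\le t<d_i+1}w_ix_i .$$

The neuron *fires*, and outputs $1$, if $P_x(t)\ge\theta$ for some $t$. Otherwise it outputs $0$. This is the model with binary coding used in [9]. When a construction needs fewer than $n$ inputs, the others get weight $0$ and are fed the value $0$.

Maass [5] showed that one such neuron can compute a function for which threshold circuits need $\Omega(n/\log n)$ gates. Maass and Schmitt [6] studied its learning complexity and simulated it by a disjunction of $2n-1$ threshold gates. Work related to the individual proofs is discussed in the sections where they appear.

## 3 On the threshold number

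The *threshold number* of a Boolean function is the least number of threshold gates whose disjunction equals the function. The threshold number of a spiking neuron with $n$ inputs is the maximum of this quantity over all choices of weights, delays and threshold.

The upper bound in [9, Theorem 2] is obtained by cutting time into intervals, discarding redundant intervals, and counting the rest with a combinatorial lemma. We look only at the moments when the potential can cross the threshold. This gives $n$ gates at once, and the earliest pulse lets us save one.

**Theorem 1** *For $n\ge2$, every function computed by a spiking neuron with $n$ inputs is a disjunction of at most $n-1$ threshold gates.*

**Proof.** Let $f$ be the function. If $\theta\le0$, then $f$ is constantly $1$ and one gate suffices, so let $\theta>0$. Say that pulse $i$ *rises* at $u_i$ and *falls* at $v_i$, where $(u_i,v_i)=(d_i,d_i+1)$ if $w_i\ge0$, and $(u_i,v_i)=(d_i+1,d_i)$ otherwise.

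The potential is a right-continuous step function that begins and ends at $0$. If it reaches $\theta$, it first does so when some pulse rises, and it later drops below $\theta$ when some pulse falls. Writing $P_x(t^-)$ for the potential just before $t$, we get two representations by $n$ threshold gates:

$$f(x)=\bigvee_{i=1}^n\,[P_x(u_i)\ge\theta]=\bigvee_{i=1}^n\,[P_x(v_i^-)\ge\theta].$$

Consider the inputs of smallest delay.

- If one of them has negative weight, the potential just before its fall is $0$. Its gate can be deleted from the second disjunction.
- If two of them have non-negative weight, their gates in the first disjunction coincide.
- Otherwise there is only one such input $i$, and its gate in the first disjunction is $[w_ix_i\ge\theta]$. This is either $0$, which can be deleted, or $x_i$, which can be absorbed into any other gate by making the weight of $x_i$ there large enough. □

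The proof also avoids a difficulty in the preprint version of [9]. The step from $n$ to $n-1$ gates there uses the claim, in its Lemma 1, that extremal sequences consist of singletons. The sequence $\{s_1\},\{s_1,s_2,s_3\},\{s_3\}$ is a counterexample to that claim.

For the lower bound we keep the function used in [9, Theorem 4], which goes back to [5]. The standard exchange argument behind the criterion of [3] can be applied to it directly.

**Theorem 2** *Some spiking neuron with $n$ inputs computes a function of threshold number at least $\lfloor n/2\rfloor$.*

**Proof.** For $j=1,\dots,\lfloor n/2\rfloor$, give inputs $2j-1$ and $2j$ weight $1$ and delay $j$. Let $\theta=2$. The neuron accepts each vector $e_{2j-1}+e_{2j}$, where $e_i$ is the $i$-th unit vector. In an equivalent disjunction of fewer than $\lfloor n/2\rfloor$ gates, one gate accepts two of these, say $e_{2i-1}+e_{2i}$ and $e_{2j-1}+e_{2j}$. The vectors $e_{2i-1}+e_{2j-1}$ and $e_{2i}+e_{2j}$ have the same sum as those two, so the gate accepts at least one of them. But the neuron rejects both. □

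**Corollary 3** *A spiking neuron with $n$ inputs has threshold number $\Theta(n)$.*

## 4 On the threshold order

A *separator* for a Boolean function $f$ is a real polynomial $p$ with $f(x)=[p(x)\ge0]$ for all $x\in\{0,1\}^n$. The *threshold order* of $f$ is the least degree of a separator. For a spiking neuron we again take the maximum over all parameters.

Schmitt [9, Theorem 7] obtains order at least $k$ with $4k^3$ inputs from the one-in-a-box theorem [7, Theorem 3.2]. The classical proof of that theorem averages a separator over the permutations of each block of variables. It then shows that the average is a polynomial of no larger degree in the block sums, restricts the block sums to a family of parabolas, and counts sign changes. Bun and Thaler [2] survey this symmetrization method and the later method of dual polynomials.

We keep the parabolas of Minsky and Papert but let the neuron evaluate them itself, so that nothing has to be averaged. The ingredients are known. Treating quadratic monomials as inputs to halfspaces is familiar from hardness results in learning theory, such as those of Klivans and Sherstov [4]. Closest to our construction, Patel and Vempala [8, Appendix A], adapting work of Tiegel [11], express parity in this way with one halfspace for every second Hamming level. They use it to bound statistical-query complexity. The order of parity was determined in [7], and the alternating sum below is the standard way to obtain it (see [1]). Our contribution is to combine these ideas into a proof of Schmitt's bound, and then to save inputs by overlapping the pulses.

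**Theorem 4** *For every integer $k\ge1$, a spiking neuron with $n\ge4k^3$ inputs has threshold order at least $k$. In particular, its threshold order is $\Omega(n^{1/3})$.*

**Proof.** For $y\in\{0,1\}^{2k}$ put $|y|=y_1+\dots+y_{2k}$ and

$$q_j(y)=1-\bigl(|y|-(2j-1)\bigr)^2,\qquad j=1,\dots,k .$$

Then $q_j(y)\ge1$ for some $j$ if and only if $|y|$ is odd. Using $y_a^2=y_a$, expand each $q_j$ in the monomials $1$, $y_a$ and $y_ay_b$ with $a<b$. There are $2k^2+k+1\le4k^2$ such monomials.

For each term $c\cdot m(y)$ of each $q_j$, give the neuron a separate input with weight $c$ and delay $j$, and feed it the bit $m(y)$. This uses at most $4k^3$ inputs. Call the resulting input vector $x(y)$ and let $\theta=1$. The potential is $q_j(y)$ during $[j,j+1)$, and $0$ outside these intervals. So the neuron fires on $x(y)$ exactly when $|y|$ is odd.

Suppose the function computed by the neuron has a separator $p$ of degree less than $k$. Then $r(y)=p(x(y))$ has degree less than $2k$. It is non-negative for odd $|y|$ and negative for even $|y|$, so

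$$\sum_{y\in\{0,1\}^{2k}}(-1)^{|y|}\,r(y)<0 .$$

But every monomial of $r$ misses some variable $y_a$, and its contributions for $y_a=0$ and $y_a=1$ cancel. Hence the sum is $0$, a contradiction. □

The polynomials $q_j$ all have the same quadratic part. If the pulses overlap, this part has to be supplied only once.

**Theorem 5** *For every integer $k\ge1$, a spiking neuron with $n\ge4k^2$ inputs has threshold order at least $k$. Thus its threshold order is at least $\lfloor\sqrt n/2\rfloor$.*

**Proof.** Let $\theta=1$ and turn terms into inputs as before. Give delay $0$ to the $2k^2+k$ terms of $q_1=2|y|-|y|^2$. For $j=1,\dots,k-1$, give delay $j/k$ to the $2k+1$ terms of

$$q_{j+1}-q_j=4|y|-8j .$$

No pulse ends before time $1$, so during $[0,1)$ the potential takes the values $q_1(y),\dots,q_k(y)$ in turn.

Add one input that is fed the constant $1$ and has delay $1$. Let its weight be minus the sum of the absolute values of all other weights. Then the potential is at most $0$ outside $[0,1)$. We have used

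$$(2k^2+k)+(k-1)(2k+1)+1=4k^2$$

inputs, and the neuron again fires exactly when $|y|$ is odd. The last paragraph of the proof of Theorem 4 applies unchanged. □

The interest of these two bounds lies in their proofs, since a linear bound follows from a much harder theorem of Sherstov [10, Theorem 1]. That theorem provides two threshold functions, on disjoint sets of $m$ variables each, whose conjunction has threshold order $\Omega(m)$. Negation turns the conjunction into a disjunction of two gates. After complementing suitable variables, both gates reject the zero vector, so both thresholds can be scaled to $1$. A neuron with delays $0$ and $1$ then computes the disjunction. Sherstov's proof uses random weights, Fourier analysis and rational approximation, and we do not reprove his bound.

## 5 Conclusions

Schmitt's bounds come down to a few elementary facts. The upper bound on the threshold number holds because each pulse rises once and falls once, and the lower bound is a single exchange of coordinates. The bound on the threshold order holds because a neuron can test the odd Hamming levels one after another when its inputs are monomials of degree at most two. Our neuron for this purpose has weights of both signs, as the model permits, whereas the one in [9] has unit weights.

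The proofs of Theorems 2 and 4 do not need rectangular pulses. Suppose input $i$ contributes $w_ix_i\,\varepsilon(t-d_i)$, where $\varepsilon$ is non-negative, vanishes outside $[0,1)$ and attains the maximum value $1$. In both constructions the potential during $[j,j+1)$ is then multiplied by $\varepsilon(t-j)$, and the neuron fires on the same inputs. The proofs of Theorems 1 and 5 do use the rectangular shape.
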